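# A BUNDLE-TYPE QUASI-NEWTON METHOD WITH ORDER-OPTIMAL ORACLE COMPLEXITY AT REGULAR STATIONARY POINTS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the number of oracle calls, null steps included, needed by a superlinearly convergent bundle method on a lower-$C^2$ function with a compact level set. The analysis concerns regular stationary points. These include the stationary points at which the gradient of the Moreau envelope is semismooth with nonsingular generalized Jacobians. We propose a bundle-type quasi-Newton method that, apart from a safeguard, takes its null steps parallel to a subspace $W$. Either it finds a stationary point after finitely many calls, or all its accumulation points are stationary. If one of them is regular and $W$ is transversal there, as $\mathbb R^n$ always is, then the iterates converge Q-superlinearly and accuracy $\varepsilon$ costs at most $(18\dim W+o(1))\ln(1/\varepsilon)$ calls. The index of a stationary point is the codimension of the largest subspace of directions of at most quadratic growth. If all stationary points in the level set are regular with index at most $m$, a randomized version that needs neither $W$ nor $m$ almost surely uses at most $(73m+o(1))\ln(1/\varepsilon)$ calls. Every method needs $(m/5)\ln(1/\varepsilon)$ calls on some convex function of this class, for all small $\varepsilon$.

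**Key words:** *nonconvex nonsmooth optimization, bundle method, quasi-Newton method, superlinear convergence, oracle complexity*

**Mathematics Subject Classification:** *90C30, 90C53, 90C60, 65K05*

## 1 Introduction

This paper concerns the problem
$$\min_{x\in\mathbb R^n} f(x),\tag{1.1}$$
where $f$ is lower-$C^2$ and may be nonconvex and nonsmooth. The function is known only through an oracle, which returns $f(x)$ and one arbitrary subgradient at a given point $x$.

A classical way to accelerate a bundle method is to apply a quasi-Newton iteration to the gradient $G$ of the Moreau envelope. For convex $f$, this gives superlinear convergence of the outer iterates under differentiability assumptions or conditions of Dennis–Moré type [4, 6, 18]. The $\mathcal{VU}$-algorithm [17] obtains superlinear serious steps from a smooth substructure of $f$.

Tang, Chen, Jian and Liu [24] extended the quasi-Newton approach to lower-$C^2$ functions, using the redistributed bundle method [12]. Their Theorem 5.5 asserts superlinear convergence of the serious steps when $G$ is semismooth. It assumes that the iterates converge, that the convexification parameter ends above an unknown threshold, and that the BFGS matrices have bounded inverses and approach $\partial G(x^k)$. It also assumes $\zeta_k=o(\|G^a(x^k)\|^2)$, where $G^a$ approximates $G$ and $\zeta_k$ measures the error. However, formulas (3.21) and (5.1) of [24] give, in the notation used there,
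$$\zeta_k\ge \frac{1-m_1}{2\hat R}\|G^a(x^k)\|^2 .$$
So the last assumption can hold only if $G^a(x^k)$ eventually vanishes. A stricter serious-step test is needed, and one must then ask how many null steps it costs.

Bounds that count every oracle call are known in other settings. For convex functions, the center-of-gravity method [15, 20] needs $O(n\ln(1/\varepsilon))$ calls, which is optimal in the worst case [19]. Under quadratic growth, there are nearly linear rates for functions with a smooth substructure [8] and linear rates for convex piecewise smooth functions [16, 25]. Their constants depend on conditioning. Superlinear rates are known for sharp problems with known optimal value [5], and for finite maxima when derivatives of sufficiently high order are available [10]. For general lower-$C^2$ functions, the superlinear rate in [10] concerns serious steps only, as do the linear rates for bundle methods in [1].

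We determine, up to an absolute factor, the asymptotic oracle complexity under a regularity condition of the kind used in [24]. The condition (Definition 2.2) holds if $G$ has a directional derivative at the solution and this derivative has a Lipschitz inverse. Invertibility takes the place of the hypotheses on the BFGS matrices. It follows from the strong monotonicity of $G$ on which the proof in [24] relies. With the notions of index and transversality from Definition 2.4, the results are as follows.

1. Unless a stationary point is found after finitely many calls, every accumulation point is stationary (Theorem 4.3). Unlike [24, Theorem 4.6], this needs no hypothesis on the parameters or matrices generated.
2. Suppose one accumulation point is regular and the subspace $W$ used for null steps is transversal there. Then the whole sequence converges Q-superlinearly, eventually with one serious step per iteration (Theorem 5.4). Accuracy $\varepsilon$ costs at most $(18\dim W+o(1))\ln(1/\varepsilon)$ oracle calls (Theorem 5.5).
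3. Suppose all stationary points in the level set are regular with index at most $m$. Then a randomized choice of subspaces almost surely needs at most $(73m+o(1))\ln(1/\varepsilon)$ calls, without knowing $m$ (Theorem 6.1).
4. No method can improve on $(m/5)\ln(1/\varepsilon)$ for this class, even if $f$ is convex and $G$ is strictly differentiable at the minimizer (Theorem 6.2).

The optimal leading term is thus of order $m\ln(1/\varepsilon)$, whatever the dimension and the conditioning. The main step is to show that the cuts collected on one affine slice still localize the solution on later slices, so that volume estimates can be summed over all serious steps.

Section 2 contains preliminaries and Section 3 presents the algorithm. Global convergence is proved in Section 4 and the rates in Section 5. Section 6 treats optimality, and Section 7 concludes. We write $\|\cdot\|$ for the Euclidean norm and $P_Z$ for the orthogonal projection onto a subspace $Z$. The letter $C$ denotes positive constants that may depend on $f$ and on the run, but not on the iteration or on $\varepsilon$.

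## 2 Preliminaries

A finite function is lower-$C^2$ on an open set if, near each point, it becomes convex after a multiple of $\|\cdot\|^2$ is added [23, Theorem 10.33]. A point $x$ is *stationary* if $0\in\partial f(x)$. Throughout, we work in the setting of [12, 24].

**Assumption 2.1.** For the starting point $x^0$ and a given $M_0>0$, the set $\Gamma:=\{f\le f(x^0)+M_0\}$ is compact, and $f$ is lower-$C^2$ on an open set containing $\Gamma$.

The set $\Gamma_0:=\{f\le f(x^0)+M_0/2\}$ is then a compact subset of $\operatorname{int}\Gamma$. Over $\Gamma$, the graph of $\partial f$ is closed and subgradients are bounded in norm by some $L$. There is also $\rho>0$ such that
$$f(z)\ge f(y)+\langle\xi,z-y\rangle-\tfrac\rho2\|z-y\|^2\qquad(y\in\Gamma,\ \xi\in\partial f(y),\ z\in\mathbb R^n).\tag{2.1}$$
For small $\|z-y\|$ this follows from compactness. For the other $z$ it holds after enlarging $\rho$, since $f$ is bounded below. The algorithm uses neither $L$ nor $\rho$.

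Let $R>\rho$. By (2.1), the proximal point $p_R(w):=\operatorname{argmin}_z\{f(z)+\frac R2\|z-w\|^2\}$ is unique and Lipschitz in $w\in\Gamma$. The map $G(w):=R(w-p_R(w))$ satisfies
$$\xi\in\partial f(y)\iff G(y+\xi/R)=\xi\qquad(y,\ y+\xi/R\in\Gamma).\tag{2.2}$$

**Definition 2.2.** A stationary point $x^*$ is *regular* if there is a Lipschitz, positively homogeneous map $S:\mathbb R^n\to\mathbb R^n$ such that, for every $\delta>0$,
$$\|y-x^*-S(\xi)\|\le\delta\|\xi\|$$
whenever $\xi\in\partial f(y)$ and $(y,\xi)$ is sufficiently close to $(x^*,0)$.

For linear $S$, this is a differentiability condition on $(\partial f)^{-1}$ of the kind used in [4]. Taking $\xi=0$ shows that a regular stationary point is isolated among stationary points. It need not be a minimizer.

**Lemma 2.3.** (1) *Let $x^*\in\operatorname{int}\Gamma$ be stationary. Suppose $H:=G'(x^*;\cdot)$ exists and $\|H(d)-H(d')\|\ge\sigma\|d-d'\|$ for some $\sigma>0$ and all $d,d'$. Then $x^*$ is regular. This applies if $G$ is semismooth [22] at $x^*$ and either $G$ is strongly monotone near $x^*$ or all matrices in $\partial G(x^*)$ are nonsingular.*

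(2) *If $f$ is lower-$C^2$ on $\mathbb R^n$, then for almost every $v$ all stationary points of $f-\langle v,\cdot\rangle$ are regular.*

*Proof.* (1) Since $G$ is Lipschitz, so is $H$, and $G(x^*+d)=H(d)+o(\|d\|)$. The range of $H$ is closed, and it is open by invariance of domain. So $H$ has a Lipschitz inverse on $\mathbb R^n$. With $d=y+\xi/R-x^*$, relation (2.2) gives $\xi=H(d)+o(\|d\|)$, hence $d=H^{-1}(\xi)+o(\|\xi\|)$. Take $S=H^{-1}-I/R$.

Semismoothness implies directional differentiability. Either additional condition gives $\|G(w)-G(w')\|\ge\sigma\|w-w'\|$ near $x^*$, the second by Clarke's inverse function theorem. This inequality passes to $H$.

(2) Cover $\mathbb R^n$ by countably many open balls, on each of which $f$ agrees with a finite convex function on $\mathbb R^n$ minus a multiple of $\|\cdot\|^2$. For such a difference and large $R$, the map $G$ is Lipschitz on $\mathbb R^n$ and (2.2) holds everywhere. By Rademacher's theorem and the area formula, for almost every $v$ the map $G$ has a nonsingular derivative at every point of $G^{-1}(v)$. Apply the argument of (1) to $G-v$ at $x^*+v/R$. □

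The next definition adapts the $\mathcal{VU}$-decomposition of [14].

**Definition 2.4.** For a stationary point $x^*\in\Gamma$, let $\mathcal K$ be the set of directions $d$ for which there are points
$$y(t)=x^*+td+o(t)\quad\text{with}\quad f(y(t))\le f(x^*)+O(t^2)\qquad(t\downarrow0).$$
The *index* of $x^*$ is $m(x^*):=n-\dim(\mathcal K\cap-\mathcal K)$. A subspace $W$ is *transversal* at $x^*$ if $W+\mathcal K=\mathbb R^n$.

If finitely many points lie within $O(t)$ of $x^*$ and satisfy $f\le f(x^*)+O(t^2)$, then so do their convex combinations, because $f$ is lower-$C^2$. Thus $\mathcal K$ is a convex cone. The space $\mathbb R^n$ is transversal, and so is almost every subspace of any given dimension at least $m(x^*)$.

If $f$ is $C^2$ along a $C^2$ manifold through $x^*$, then $m(x^*)$ is at most the codimension of that manifold. For a finite maximum of $C^2$ functions, $\mathcal K\supseteq\partial f(x^*)^\perp$, so $m(x^*)\le\dim\partial f(x^*)$.

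**Lemma 2.5.** *Let $W$ be transversal at $x^*$. For every $x$ near $x^*$ there is $w\in x+W$ with $\|w-x^*\|\le C\|x-x^*\|$ and $f(w)\le f(x^*)+C\|x-x^*\|^2$.*

*Proof.* If $x^*\in x+W$, take $w=x^*$. Otherwise let $\{b_i\}$ be an orthonormal basis of $W^\perp$. Choose directions in $\mathcal K$ that project to $\pm b_i$, with corresponding points $y_i^\pm(t)$. For small $t$, the vector $P_{W^\perp}(y_i^\pm(t)-x^*)$ is within $t/(2\sqrt n)$ of $\pm tb_i$. Every unit vector of $W^\perp$ therefore has inner product at least $t/(2\sqrt n)$ with one of these vectors. So their convex hull contains the ball of that radius about $0$ in $W^\perp$. For $t=2\sqrt n\|x-x^*\|$, some convex combination $w$ of the $y_i^\pm(t)$ lies in $x+W$. □

We use two facts about volumes in dimension $\nu\ge1$. By Grünbaum's theorem [11], a half-space whose boundary passes through the centroid of a convex body contains at least the fraction $1/e$ of its volume. Also, if a convex function $\psi$ has minimum value $\mu$, contraction towards a minimizer gives
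$$\operatorname{vol}\{\psi\le\mu+h'\}\le(h'/h)^\nu\operatorname{vol}\{\psi\le\mu+h\}\qquad(h'\ge h>0).\tag{2.3}$$

## 3 Algorithm Development

### 3.1 Bundle and convexification

The bundle consists of triples $(z_i,f(z_i),\xi_i)$ with $z_i\in\Gamma$ and $\xi_i\in\partial f(z_i)$. No triple is discarded. Given a convexification parameter $\eta>0$, define the cuts
$$c_i(z):=f(z_i)+\langle\xi_i,z-z_i\rangle-\eta\|z-z_i\|^2 .$$
To *insert* a point means to add its triple to the bundle and then double $\eta$ as often as necessary to obtain
$$f(z_l)\ge c_i(z_l)+\tfrac\eta2\|z_l-z_i\|^2\quad\text{for all } i,l.\tag{3.1}$$
This is on-the-fly convexification [12], with a safety margin as in [13]. The final $\eta$ may be smaller than $\rho$, so the cuts need not lie below $f$.

### 3.2 The bundle procedure

Let the prox-center $x$ be a bundle point and let $Z$ be a subspace. Put
$$\phi(z):=f(z)+2\eta\|z-x\|^2,\qquad \psi(z):=\max_i c_i(z)+2\eta\|z-x\|^2 .$$
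The model $\psi$ is strongly convex, and by (3.1) it equals $\phi$ at bundle points. Minimizing $\psi$ on $x+Z$ is a quadratic program. Denote its solution by $u$, its value by $\mu$, and its multipliers by $\lambda_i\ge0$, where $\sum_i\lambda_i=1$. Let $y$ minimize $\phi$ among the bundle points in $x+Z$, and set
$$c:=\sum_i\lambda_ic_i,\qquad g:=\nabla c(u),\qquad \gamma:=\phi(y)-\mu,\qquad \Delta:=\|g\|+\sqrt\gamma .$$
We call this computation a *pass*, and $\Delta$ its *residual*. The optimality conditions give
$$P_Zg=4\eta(x-u),\qquad c(z)+2\eta\|z-x\|^2=\mu+\eta\|z-u\|^2\quad(z\in x+Z).\tag{3.2}$$

**Procedure Bundle$(x,Z,\theta,\tau)$**, where $0<\theta\le1$ and $\tau>0$.

1. Perform a pass.
2. (Serious step) If $\gamma\le\theta^2\|g\|^2/(64\eta)$, return $(y,g)$.
3. (Null step) Put $h:=\min\{\gamma,\tau\}$ and $Q:=\{z\in x+Z:\psi(z)\le\mu+h\}$. Call the oracle at the centroid of $Q$. Insert this point if it lies in $\Gamma$, and otherwise double $\eta$. Go to Line 1.

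Line 3 is a center-of-gravity step [15, 20] within $x+Z$. The cap $\tau$ keeps $Q$ small when $\phi(y)$ is large. If $Z=\{0\}$, then $\gamma=0$ and there are no null steps.

### 3.3 The quasi-Newton step

Suppose the pairs $(y^j,g^j)$, $j\le k$, were returned with accuracy parameters $\theta_j$. Put $\bar g^j:=g^j/\|g^j\|$ and
$$\pi_{kj}:=\|\bar g^k-\bar g^j\|+\theta_j+\|g^j\|+\|g^k\|/\|g^j\|\qquad(j<k).$$
Let $j(k)$ be the largest $j<k$ with $\pi_{kj}\le\min_{i<k}\pi_{ki}+2\theta_k$. With $s:=y^{j(k)}-y^k$ and $q:=g^{j(k)}-g^k$, define
$$A_k:=B_k+\frac{(s-B_kq)q^T}{\|q\|^2},\qquad \hat x^k:=y^k-A_kg^k .\tag{3.3}$$
The matrix $B_k$ may be chosen freely within a fixed norm bound. For example, it may be $0$ or a suitably scaled $A_{k-1}$.

Formula (3.3) is Broyden's second update [3], applied to a secant pair chosen by a nearest-neighbor rule in the spirit of [7]. Earlier secant methods for semismooth equations can be found in [21].

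### 3.4 The algorithm

Let $\beta_k:=1/k$ if $k$ or $k+1$ is a perfect square, and $\beta_k:=1$ otherwise.

**Algorithm 1.**

**Step 0. (Initialization)** Choose a subspace $W$ and $\eta>0$. Insert $x^0$. Set $\theta_0=\theta_1=1$, $k=0$, and $(y^0,g^0):=\text{Bundle}(x^0,\mathbb R^n,1,1)$.

**Step 1. (Accuracy)** If $g^k=0$, stop. Set $\tau_{k+1}:=\|g^k\|^2$. If $k=0$, go to Step 4. Otherwise set
$$\theta_{k+1}:=\beta_k\|g^k\|^2/\|g^{k-1}\|^2.\tag{3.4}$$

**Step 2. (Quasi-Newton point)** Compute $x:=\hat x^k$ and call the oracle there. If
$$\|x-y^k\|\le1/k\quad\text{and}\quad f(x)\le f(y^k)+M_0/(4k^2),\tag{3.5}$$
insert $x$. Otherwise go to Step 4.

**Step 3. (Subspace step)** Compute $(y,g):=\text{Bundle}(x,W,\theta_{k+1},\tau_{k+1})$. If $\|g\|\le\|g^k\|/2$, accept the pair and go to Step 5.

**Step 4. (Safeguard)** Set $y:=y^k$. Repeat $x:=y$, $(y,g):=\text{Bundle}(x,\mathbb R^n,\theta_{k+1},\tau_{k+1})$ until $\|g\|\le\|g^k\|/2$.

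**Step 5. (Update)** Set $(x^{k+1},y^{k+1},g^{k+1}):=(x,y,g)$, increase $k$ by one, and go to Step 1.

Monitoring $\|g^k\|$ to decide whether a safeguard is needed follows [6, 24]. In every pass, $f(y)\le\phi(y)\le f(x)$. By (3.5) and $\sum_k k^{-2}<2$, all prox-centers and all points $y$ therefore lie in $\Gamma_0$.

## 4 Convergence Analysis

### 4.1 Model properties

**Lemma 4.1.** *The parameter $\eta$ changes finitely often. In every pass, $\|y-x\|\le C\Delta$ and*
$$c(z)\ge f(y)+\langle g,z-y\rangle-\tfrac32\eta\|z-y\|^2-3\gamma\qquad(z\in\mathbb R^n).\tag{4.1}$$
*Moreover, there are $p\in\Gamma$ and $v\in\partial f(p)$ with*
$$\|p-y\|+\|v-g\|\le C\sqrt\gamma.\tag{4.2}$$

*Proof.* If $\psi(z)\le\phi(y)$, the cut at $x$ gives
$$f(x)-L\|z-x\|+\eta\|z-x\|^2\le\psi(z)\le f(x).$$
Thus $u$, $y$ and $Q$ lie within distance $L/\eta$ of $x\in\Gamma_0$. For large $\eta$, it follows that $Q\subset\Gamma$. Also, (3.1) holds whenever $\eta\ge\rho$. Hence $\eta$ is doubled finitely often, and $g$ and $\gamma$ are bounded.

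By (3.2) and (3.1),
$$\gamma=\eta\|y-u\|^2+f(y)-c(y),\qquad f(y)-c(y)\ge\tfrac\eta2\sum_i\lambda_i\|y-z_i\|^2.\tag{4.3}$$
Together with (3.2), this gives $\|y-x\|\le C\Delta$. We also have
$$c(z)=c(y)+\langle g-2\eta(y-u),z-y\rangle-\eta\|z-y\|^2 .$$
Since $c(y)\ge f(y)-\gamma$ and $2\eta\|y-u\|\|z-y\|\le2\gamma+\frac\eta2\|z-y\|^2$, inequality (4.1) follows.

By (2.1), $f(z)\ge c_i(z)-\rho\|z-y\|^2-\rho\|y-z_i\|^2$. Averaging and using (4.1) and (4.3), we find a constant $C_1$ such that
$$f(z)\ge f(y)+\langle g,z-y\rangle-C_1\|z-y\|^2-C_1\gamma .$$
Let $p$ minimize $f(z)-\langle g,z-y\rangle+(C_1+1)\|z-y\|^2$ over $\Gamma$. Comparison with $z=y$ gives $\|p-y\|^2\le C_1\gamma$. If $\gamma$ is below a fixed positive constant, then $p\in\operatorname{int}\Gamma$, so $v:=g-2(C_1+1)(p-y)\in\partial f(p)$ and (4.2) holds. For larger $\gamma$, take $p=y$ and any $v\in\partial f(y)$. □

Put $\kappa:=-\ln(1-1/e)>0.458$.

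**Lemma 4.2.** *Consider $N$ consecutive null steps in one execution of the procedure, after the last change of $\eta$. Let $Q_l,h_l,\mu_l$ be their data, and let $\nu=\dim Z$. With volumes taken in $x+Z$, we have $h_l^\nu/C\le\operatorname{vol}Q_l\le C$ and*
$$\kappa(N-1)\le\ln\frac{\operatorname{vol}Q_1}{\operatorname{vol}Q_N}+\frac{2\nu(\mu_N-\mu_1)}{\tau}.$$

*Proof.* The sets $Q_l$ are uniformly bounded, and the models are uniformly Lipschitz on bounded sets. So $Q_l$ contains a ball in $x+Z$ of radius $h_l/C$. This proves the first claim.

The level defining $Q_l$ is $a_l:=\min\{\phi(y_l),\mu_l+\tau\}$. Here $\phi(y_l)$ is nonincreasing and $\mu_l$ is nondecreasing. Put
$$Q':=\{z\in x+Z:\psi_l(z)\le\max\{a_l,a_{l+1}\}\},\qquad t:=\nu(\mu_{l+1}-\mu_l)/\tau .$$
Then $Q'\supseteq Q_l\cup Q_{l+1}$. If $a_{l+1}>a_l$, then $a_l=\mu_l+\tau$ and $a_{l+1}\le\mu_{l+1}+\tau$. So in either case (2.3) gives $\operatorname{vol}Q'\le e^t\operatorname{vol}Q_l$.

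At the centroid $z$ of $Q_l$, the new piece of the model has value $\phi(z)\ge a_{l+1}$. This piece is strictly convex, so $Q_{l+1}$ lies in a half-space of $x+Z$ with $z$ on its boundary. By Grünbaum's theorem,
$$\operatorname{vol}Q_{l+1}\le(e^t-e^{-1})\operatorname{vol}Q_l\le(1-e^{-1})e^{2t}\operatorname{vol}Q_l .$$
The second inequality holds because $(e^t-1)\big((1-e^{-1})e^t-e^{-1}\big)\ge0$. Take logarithms and sum over $l$. □

### 4.2 Global convergence

**Theorem 4.3.** *Under Assumption 2.1, one of the following holds.*

(1) *After finitely many oracle calls, the prox-center is stationary and no longer changes.*

(2) *The sequence $\{x^k\}$ is infinite, $0<\|g^k\|\le2^{-k}\|g^0\|$, and every accumulation point is stationary. If one accumulation point $x^*$ is an isolated stationary point, then $x^k\to x^*$ and $y^k\to x^*$.*

*Proof.* If the algorithm stops, then $g=0$ and $\gamma=0$ in the last pass, so the prox-center is stationary by Lemma 4.1. Suppose an execution of the procedure never returns. Since $\mu\le f(x)$, Lemma 4.2 gives $\gamma\to0$. The serious-step test always fails, so $g\to0$ and $y\to x$. By (4.2), $x$ is stationary.

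Now suppose neither event occurs. For a pair returned in Step 4, (3.2) and (4.3) give $\|x-u\|=\|g\|/(4\eta)$ and $\|y-u\|\le\|g\|/(8\eta)$. Hence
$$f(y)\le f(x)-2\eta\|y-x\|^2\le f(x)-\|g\|^2/(32\eta).\tag{4.4}$$
Since $f$ is bounded below, Step 4 terminates, and $\{x^k\}$ is infinite.

List in order all pairs $(\tilde y^i,\tilde g^i)$ accepted in Step 3 or returned in Step 4. By (3.5), the increases of $f$ along this list are summable. Thus (4.4) and $\|g^k\|\le2^{-k}\|g^0\|$ give $\tilde g^i\to0$. By (4.2), all accumulation points of $\{\tilde y^i\}$ are stationary. By Lemma 4.1 and (3.5), $\tilde y^{i+1}-\tilde y^i\to0$.

The accumulation points of a bounded sequence with vanishing increments form a connected set. Since $\{y^k\}_{k\ge1}$ is a subsequence of $\{\tilde y^i\}$ and $x^k-y^k\to0$, statement (2) follows. □

## 5 Superlinear Convergence Rate and Oracle Complexity

In this section, case (2) of Theorem 4.3 holds, $x^*$ is a regular accumulation point, and $W$ is transversal at $x^*$. In particular, $x^k\to x^*$ and $y^k\to x^*$. We write $f^*:=f(x^*)$ and $r_k:=\|x^k-x^*\|$, and we take $\eta$ at its final value.

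The first lemma shows that the margin in (3.1) makes up for an underestimated $\eta$.

**Lemma 5.1.** *The following hold simultaneously for all triples ever inserted.*

(1) $f(z_i)\ge f^*-\frac32\eta\|z_i-x^*\|^2$.

(2) *For every $x\in\mathbb R^n$ there is $w\in x+W$ with $\|w-x^*\|\le C\|x-x^*\|$ and $\sup_ic_i(w)\le f^*+C\|x-x^*\|^2$.*

*Proof.* (1) For large $k$, the aggregate $c$ of the pass that returned $(y^k,g^k)$ satisfies $c(z_i)\le f(z_i)$. Apply (4.1) and let $k\to\infty$.

(2) Put $r:=\|x-x^*\|$. The cuts are uniformly bounded above, so $w=x$ works when $r$ is bounded away from zero. For small $r$, let $t:=\min\{1,\eta/(4\rho)\}$ and apply Lemma 2.5 at $x^*+(x-x^*)/t$. This gives $d$ with
$$\|d\|\le Cr,\qquad f(x^*+d)\le f^*+Cr^2,\qquad w:=x^*+td\in x+W.$$
Let $\ell_i(z):=f(z_i)+\langle\xi_i,z-z_i\rangle$ and $D:=\|z_i-x^*\|$. Taking $z_l=y^k\to x^*$ in (3.1) gives $\ell_i(x^*)\le f^*+\frac\eta2D^2$. By (2.1), $\ell_i(x^*+d)\le f^*+Cr^2+\rho D^2$. Since $\ell_i$ is affine,
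$$\ell_i(w)\le f^*+Cr^2+\tfrac34\eta D^2 .$$
Finally, $\|w-z_i\|^2\ge\frac34D^2-3\|w-x^*\|^2$, so $c_i(w)\le f^*+Cr^2$. □

**Lemma 5.2.** *Consider a pass with prox-center $x$ and subspace $Z\supseteq W$. Put $r:=\|x-x^*\|$. Then*
$$\mu\le f^*+Cr^2,\qquad \|g\|\le C(r+\sqrt\gamma).\tag{5.1}$$
*If $r$ is sufficiently small, then also*
$$r+\|y-x^*\|\le C\Delta.\tag{5.2}$$

*Proof.* The bound on $\mu$ follows from Lemma 5.1(2). By Lemma 5.1(1) and $\|y-x^*\|^2\le\frac76\|y-x\|^2+7r^2$,
$$\mu+\gamma=\phi(y)\ge f^*+\tfrac\eta4\|y-x\|^2-Cr^2 .$$
Hence $\mu\ge f^*-Cr^2-\gamma$ and $\|y-x\|\le C(r+\sqrt\gamma)$. By (3.2) and (4.3), $\|P_Zg\|\le C(r+\sqrt\gamma)$.

Suppose $g^\perp:=g-P_Zg\ne0$. The convex minorant $c+2\eta\|\cdot-x\|^2$ of $\psi$ has value $\mu$ and gradient $g^\perp$ at $u$. For $t>r+\sqrt\gamma$, apply Lemma 5.1(2) at $x+tg^\perp/\|g^\perp\|$. The resulting point $w$ satisfies
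$$\mu+t\|g^\perp\|\le\psi(w)\le f^*+Ct^2 .$$
Thus $\|g^\perp\|\le Ct$, which proves (5.1).

If $r$ and $\Delta$ are small, the pair $(p,v)$ in (4.2) is close to $(x^*,0)$. Regularity gives $\|p-x^*\|\le C\|v\|\le C\Delta$, and (5.2) follows from Lemma 4.1. If $\Delta$ is bounded away from zero, (5.2) holds because $\Gamma$ is bounded. □

**Lemma 5.3.** *As $k\to\infty$, we have $\|\hat x^k-x^*\|\le(C\theta_k+o(1))\|g^k\|$.*

*Proof.* We first claim that
$$j(k)\to\infty,\qquad \pi_{k,j(k)}\le3\theta_k+o(1).\tag{5.3}$$
By compactness, it suffices to prove this along each subsequence $\mathcal N$ on which $\bar g^k$ converges and $\theta_k$ tends to some $\theta$. For such a subsequence,
$$\lim_{j\in\mathcal N}\ \lim_{k\in\mathcal N}\pi_{kj}=\theta .$$
Hence $\limsup_{k\in\mathcal N}\min_i\pi_{ki}\le\theta$, which gives the second claim. If $\theta>0$, each sufficiently large fixed $j\in\mathcal N$ satisfies $\pi_{kj}<2\theta_k$ for all large $k\in\mathcal N$, and then $j(k)\ge j$. If $\theta=0$, then $\|g^{j(k)}\|\le\pi_{k,j(k)}\to0$. In both cases $j(k)\to\infty$.

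By (4.2), the serious-step test and regularity, there are $\omega_k\to0$ such that
$$\|y^k-x^*-S(g^k)\|\le(C\theta_k+\omega_k)\|g^k\|.\tag{5.4}$$
In particular, $\|y^k-x^*\|\le C\|g^k\|$. Write $j=j(k)$ and $t:=\|g^k\|/\|g^j\|$. In (3.3) we have $\|q\|\ge\|g^j\|/2$ and $\|s\|\le C\|g^j\|$, so $\{A_k\}$ is bounded. Since $A_kq=s$,
$$\hat x^k-x^*=(1+t)(y^k-x^*)-t(y^j-x^*)-A_k(g^k-tq).$$
Moreover,
$$g^k-tq=\|g^k\|(\bar g^k-\bar g^j)+tg^k,\qquad S(g^k)-tS(g^j)=\|g^k\|\big(S(\bar g^k)-S(\bar g^j)\big).$$
Applying (5.4) at $k$ and at $j$ yields
$$\|\hat x^k-x^*\|\le C(\pi_{kj}+\theta_k+\omega_k+\omega_j)\|g^k\|.$$
Now use (5.3). □

**Theorem 5.4.** *Let Assumption 2.1 hold. Suppose Algorithm 1 generates an infinite sequence with a regular accumulation point $x^*$ at which $W$ is transversal. Then Step 4 is executed finitely often, $\theta_k\to0$, and for all large $k$,*
$$r_k/C\le\|g^k\|\le Cr_k.\tag{5.5}$$
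*Moreover, $x^k\to x^*$ Q-superlinearly.*

*Proof.* By Lemma 5.3 and (5.4), $\|\hat x^k-y^k\|\le C2^{-k}$. Since $f$ is Lipschitz near $x^*$, condition (3.5) holds for large $k$.

By (5.1), the pair returned in Step 3 satisfies $\|g\|\le C\|\hat x^k-x^*\|+C\theta_{k+1}\|g\|$. So there are $\bar\theta>0$, $C_2\ge1$ and $\omega'_k\to0$ such that, for large $k$,
$$\theta_{k+1}\le\bar\theta\quad\Longrightarrow\quad\|g\|\le(C_2\theta_k+\omega_k')\|g^k\|.$$
Decrease $\bar\theta$ so that $4C_2^2\bar\theta\le1$. If $k$ is large and $\theta_k,\theta_{k+1}\le\bar\theta$, the pair is accepted, and (3.4) gives
$$\theta_{k+2}\le(C_2\theta_k+\omega_k')^2\le\tfrac12\theta_k+2(\omega_k')^2\le\bar\theta.\tag{5.6}$$
By the definition of $\beta_k$, the condition $\theta_k,\theta_{k+1}\le\bar\theta$ holds at every large perfect square $k$. By induction it holds for all large $k$. Hence Step 4 is eventually skipped, and (5.6) gives $\theta_k\to0$.

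Now (5.1) and (5.2) imply (5.5). Finally, Lemma 5.3 gives $r_{k+1}=\|\hat x^k-x^*\|=o(\|g^k\|)=o(r_k)$. □

We now come to the main result.

**Theorem 5.5.** *Under the assumptions of Theorem 5.4, let $N(\varepsilon)$ be the total number of oracle calls made before the first pass with $\Delta\le\varepsilon$. As $\varepsilon\downarrow0$, the point $y$ of that pass satisfies $\|y-x^*\|\le C\varepsilon$, and*
$$N(\varepsilon)\le(18\dim W+o(1))\ln(1/\varepsilon).$$

*Proof.* Put $\nu:=\dim W$ and $\Lambda:=\ln(1/\varepsilon)$. By *round $k$* we mean the execution of the procedure that returns $(y^k,g^k)$. Fix $k_0$ so large that, from round $k_0-1$ on, $\eta$ is constant, Step 4 is skipped, $r_k$ decreases, and (5.2) and (5.5) hold.

Every residual is positive, since otherwise the algorithm would stop. For small $\varepsilon$, the first pass with $\Delta\le\varepsilon$ therefore belongs to a round $K>k_0$, and $K\to\infty$ as $\varepsilon\downarrow0$. The bound on $\|y-x^*\|$ is (5.2).

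The last pass of round $K-1$ has residual above $\varepsilon$, so $r_{K-1}\ge\varepsilon/C$. Superlinear convergence and (3.4) give
$$K=o(\Lambda),\qquad \sum_{k\le K}\ln\frac1{\theta_k}=2\ln\frac{\|g^0\|}{\|g^{K-1}\|}+O(\sqrt K\ln K)\le2\Lambda+o(\Lambda).\tag{5.7}$$
It remains to count the null steps in rounds $k_0,\dots,K$ that precede the pass in question. Let $k_1<\dots<k_I$ be the rounds containing such steps. We may assume $I\ge1$, and hence $\nu\ge1$. For such a round $k$, let $n_k$ be the number of these steps. Let $Q_k^{\rm first}$ and $Q_k^{\rm last}$ be the sets used in the first and last of them, and let $h_k$ be the value of $h$ in the last.

*(a) A lower bound on $h_k$.* Before a null step the serious-step test fails, so $\Delta\le C\sqrt\gamma/\theta_k$. Also $\Delta>\varepsilon$, and $\Delta\ge r_k/C$ by (5.2). Since $\tau_k\ge r_{k-1}^2/C$, we obtain
$$h_k\ge\theta_k^2\max\{r_k,\varepsilon\}^2/C.\tag{5.8}$$

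*(b) The cost of one round.* Apply (4.1) to the last pass of round $k-1$. There $\|g\|$, $\sqrt\gamma$ and $\|y-x^*\|$ are at most $Cr_{k-1}$, and $f(y)\ge f^*-Cr_{k-1}^2$ by Lemma 5.1(1). The cuts of that pass remain in the bundle, and $r_k\le r_{k-1}$. By Young's inequality, every model of round $k$ therefore satisfies
$$\psi(z)\ge f^*+\tfrac\eta4\|z-x^*\|^2-Cr_{k-1}^2\qquad(z\in\mathbb R^n).\tag{5.9}$$
Together with (5.1), this shows that $|\mu-f^*|\le Cr_{k-1}^2\le C\tau_k$ throughout round $k$. Lemma 4.2 now gives
$$\kappa n_k\le\ln\frac{\operatorname{vol}Q_k^{\rm first}}{\operatorname{vol}Q_k^{\rm last}}+C.\tag{5.10}$$

*(c) Passing to the next slice.* Let $k=k_i$ and $k'=k_{i+1}$. Let $\psi$ and $\mu$ be the data defining $Q_k^{\rm last}$, and let $\psi'$ be the model defining $Q_{k'}^{\rm first}$.

Take $z\in Q_{k'}^{\rm first}$. By (5.1) and $\tau_{k'}\le Cr_k^2$, we have $\psi'(z)\le f^*+Cr_k^2$. Then (5.9), applied in round $k'$, gives $\|z-x^*\|\le Cr_k$. All cuts of $\psi$ occur in $\psi'$, so
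$$\psi(z)\le\psi'(z)+2\eta\|z-x^k\|^2\le f^*+Cr_k^2 .$$
Lemma 5.1(2) provides a point $w\in2x^k-x^{k'}+W$ with $\psi(w)\le f^*+Cr_k^2$. The midpoint of $z\in x^{k'}+W$ and $w$ lies in $x^k+W$. By convexity of $\psi$ and the bound on $\mu$ in (b),
$$\tfrac12\big(Q_{k'}^{\rm first}+w\big)\subseteq\{z\in x^k+W:\ \psi(z)\le\mu+Cr_{k-1}^2\}.$$
We may take $C$ so large that $Cr_{k-1}^2\ge\tau_k\ge h_k$. Then (2.3) and (5.8) give
$$\ln\frac{\operatorname{vol}Q_{k'}^{\rm first}}{\operatorname{vol}Q_k^{\rm last}}\le2\nu\ln\frac{r_{k-1}}{r_k}+2\nu\ln\frac1{\theta_k}+C.\tag{5.11}$$

*(d) Summation.* By Lemma 4.2 and (5.8),
$$\ln\operatorname{vol}Q_{k_1}^{\rm first}\le C,\qquad -\ln\operatorname{vol}Q_{k_I}^{\rm last}\le2\nu\Lambda+2\nu\ln\frac1{\theta_{k_I}}+C.$$
Sum (5.10) over $k_1,\dots,k_I$, and use (5.11) for $i<I$. In view of (5.7),
$$\kappa\sum_{i=1}^In_{k_i}\le2\nu\Lambda+2\nu\ln\frac{r_{k_0-1}}{r_{K-1}}+2\nu\sum_{k\le K}\ln\frac1{\theta_k}+CK\le8\nu\Lambda+o(\Lambda).$$
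Since $8/\kappa<18$, the proof is complete. □

**Remark 5.6.** (a) For $W=\mathbb R^n$, transversality is automatic. If $f$ is lower-$C^2$ on $\mathbb R^n$ and $f(x)/\|x\|\to\infty$ as $\|x\|\to\infty$, Lemma 2.3(2) shows that both theorems then apply to every infinite run on almost every linear perturbation of $f$.

(b) Theorems 4.3 and 5.4 remain true if null steps use the usual trial point $u$ instead of the centroid. Centroids entered their proofs only in showing that $\gamma\to0$ when the procedure does not return. With trial points $u_l$ and constant $\eta$, the gaps are nonincreasing and satisfy
$$\gamma_{l'}\le\psi_{l'}(u_l)-\psi_{l'}(u_{l'})\le C\|u_l-u_{l'}\|\qquad(l<l').$$
They tend to zero by compactness.

## 6 Optimality of the Oracle Complexity

### 6.1 Choice of the subspace

Draw a uniformly random orthonormal basis of $\mathbb R^n$, and let $W_\nu$ be the span of its first $\nu$ vectors. Let $\mathcal D$ consist of $0$, $n$, and those of $1,2,4,\dots$ that are smaller than $n$. For $\nu\in\mathcal D$, *run $\nu$* is a separate copy of Algorithm 1 with $W=W_\nu$.

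**Algorithm 2.** At stage $t=1,2,\dots$, take the elements $\nu\in\mathcal D$ in increasing order. Resume run $\nu$ until it has produced a pass with $\Delta\le e^{-t}$, or has made $(18\nu+1)t$ oracle calls in total. Run $n$ has no such limit. At the first success, output the point $y$ of that pass as $w^t$ and end the stage.

Every stage is finite, because the proof of Theorem 4.3 shows that each run produces arbitrarily small residuals.

**Theorem 6.1.** *Let Assumption 2.1 hold, and let $\Sigma$ be the set of stationary points in $\Gamma_0$. Suppose every point of $\Sigma$ is regular with index at most $m$. Then, almost surely, either Algorithm 2 calls the oracle at a stationary point, or $\operatorname{dist}(w^t,\Sigma)\le Ce^{-t}$ and the first $t$ stages use at most $(73m+o(1))t$ calls. In either case, a point within $\varepsilon$ of a stationary point is queried within $(73m+o(1))\ln(1/\varepsilon)$ calls.*

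*Proof.* The set $\Sigma$ is compact and discrete, hence finite. By (4.2), there are $p^t\in\Gamma$ and $v^t\in\partial f(p^t)$ with $\|p^t-w^t\|+\|v^t\|\le Ce^{-t}$. Compactness gives $\operatorname{dist}(p^t,\Sigma)\to0$, and regularity then gives the distance bound.

Let $\nu^*$ be the least element of $\mathcal D$ with $\nu^*\ge m$. Almost surely, $W_{\nu^*}$ is transversal at every point of $\Sigma$. Suppose no stationary point is ever queried, and consider run $\nu^*$ continued indefinitely. In case (1) of Theorem 4.3, Algorithm 2 makes only finitely many of its calls. In case (2), Theorem 5.5 shows that it meets the target of stage $t$ within $(18\nu^*+o(1))t$ calls. In both cases it stays below its limit for large $t$. So the runs with $\nu>\nu^*$ contribute $O(1)$ calls.

If $m=0$, the total is $o(t)$. If $m\ge1$, then $\nu^*<2m$. There are at most $m$ smaller elements of $\mathcal D$, and their sum is less than $2m$. The total is therefore at most $(36m+37m+o(1))t$. □

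### 6.2 A lower bound

Here a *method* is any rule that generates a sequence of query points from earlier oracle answers and, possibly, a random seed. The proof below uses the nested construction of [19] and the sign-guessing argument of [2, 9]. The added ingredient is a curvature term that makes $G$ strictly differentiable at the solution.

**Theorem 6.2.** *Let $1\le m\le n$. For every method there are a coercive convex function $f$ on $\mathbb R^n$ and an oracle for it with the following properties.*

(1) *The function is strongly convex near its minimizer $x^*$, and $m(x^*)=m$. The map $G$ is strictly differentiable at $x^*$ with positive definite derivative. In particular, $G$ is semismooth at $x^*$, and $x^*$ is regular.*

(2) *Almost surely, for all small $\varepsilon$, at least $(m/5)\ln(1/\varepsilon)$ calls are needed to query a point within $\varepsilon$ of $x^*$.*

*Proof.* Let $\sigma^0,\sigma^1,\dots$ be independent and uniform on $\{-1,1\}^m$. For $v\in\mathbb R^m$, define
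$$w^0:=v,\qquad w^{k+1}:=8(w^k-\sigma^k),\qquad D_k:=\|w^k-\sigma^k\|_\infty .$$
With $\chi(w):=(1+\|w\|^2/m)^{1/2}$, put
$$F_k(v):=54^{-k}\Big(D_k+\tfrac12\big(\chi(w^k)-\sqrt2\big)-\tfrac14\Big),\qquad F:=\sup_kF_k .$$
Let $f(a,v):=\frac12\|a\|^2+F(v)$ for $a\in\mathbb R^{n-m}$, and let $v^*:=\sum_{k\ge0}8^{-k}\sigma^k$.

Each $F_k$ is convex. The function $\chi$ is $1$-Lipschitz for $\|\cdot\|_\infty$ and equals $\sqrt2$ at $\sigma^k$. From this and the definition of $v^*$,
$$\tfrac12D_k-\tfrac14\le54^kF_k\le\tfrac32D_k-\tfrac14,\qquad \big|D_k-8^k\|v-v^*\|_\infty\big|\le\tfrac17.\tag{6.1}$$
If $D_k\ge1$, then $1\le D_{k+1}\le9D_k$, and hence $54^kF_{k+1}<D_k/4\le54^kF_k$. Thus
$$D_k\ge1\quad\Longrightarrow\quad F_k(v)>F_{k+1}(v)>\dots>0.\tag{6.2}$$
By (6.1), the numbers $F_k(v^*)$ are negative and tend to $0$. It follows that $F$ is finite, convex and coercive, with $F(v^*)=0$ and $F>0$ elsewhere. The minimizer of $f$ is $x^*=(0,v^*)$.

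(1) By (6.1) and (6.2), near a point $v\ne v^*$ the function $F$ is the maximum of the finitely many pieces active at $v$. Their indices tend to infinity as $v\to v^*$, because each $F_k$ is negative near $v^*$.

If $k\ge1$ is active at $v$, then $D_{k-1}<1$ by (6.2), so $\|w^k\|_\infty<8$. The function $\chi$ is strongly convex on this cube. Hence $F_k$ is strongly convex near $v$, with modulus at least $(64/54)^k/C$.

Consequently, for every $A>0$, the function $F-\frac A2\|\cdot\|^2$ is locally convex on a punctured ball about $v^*$. Along a line through $v^*$, its derivative has no downward jump at $v^*$, since $F$ is convex. So it is convex on the whole ball.

The proximal map of $F$ therefore has Lipschitz constant at most $R/(R+A)$ near $v^*$. Since $A$ is arbitrary, $G$ is strictly differentiable at $x^*$, with derivative $\operatorname{diag}\big(\frac R{R+1}I_{n-m},\,RI_m\big)$. Also, $F(v)/\|v-v^*\|^2\to\infty$ as $v\to v^*$. Thus $\mathcal K=\mathbb R^{n-m}\times\{0\}$ and $m(x^*)=m$.

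(2) Given a query $(a,v)$, the oracle inspects the signs of $\sigma^0$, then those of $\sigma^1$, and so on. Within $\sigma^k$ it proceeds in order of decreasing $|w_i^k|$, breaking ties by index. It stops at the first *mismatch* $\sigma_i^k\ne\operatorname{sign}w_i^k$, where $\operatorname{sign}0:=1$.

At a mismatch, $|w_i^k-\sigma_i^k|=1+|w_i^k|$. This is at least $1$, and at least $|w_j^k-\sigma_j^k|$ for every uninspected $j$. Let $\tilde F_k$ be obtained from $F_k$ by restricting the maximum in $D_k$ to the inspected coordinates. By (6.2), the function $\max\{F_0,\dots,F_{k-1},\tilde F_k\}$ is a convex minorant of $F$ that is exact at $v$. The oracle answers using its value and its least-norm subgradient, which depend only on the inspected signs. If there is no mismatch, the oracle uses the least-norm subgradient of $F$.

Fix the seed of the method. Whenever a sign is inspected for the first time, its position and the sign it is compared with are determined by earlier inspections. So the outcomes of first inspections are independent fair coin tosses. Each query meets at most one mismatch. By the strong law of large numbers, the first $N$ queries almost surely inspect at most $(2+o(1))N$ distinct signs.

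If $\|v-v^*\|_\infty\le\frac12\,8^{-k}$, then (6.1) gives $D_j<1$ for all $j\le k$. Such a query inspects all $m(k+1)$ signs of $\sigma^0,\dots,\sigma^k$. Accuracy $\varepsilon$ therefore almost surely requires
$$N\ge(1-o(1))\frac{m\ln(1/\varepsilon)}{2\ln8}$$
queries, and $2\ln 8<5$. By Fubini's theorem, some fixed sequence $(\sigma^k)$ has this property for almost every seed. □

## 7 Conclusions

We have given a bundle-type quasi-Newton method for lower-$C^2$ functions with a compact level set. At a regular accumulation point, and with a transversal subspace, it converges Q-superlinearly without the hypotheses that [24] places on the generated parameters, errors and matrices. For functions whose stationary points are regular with index at most $m\ge1$, the optimal asymptotic number of oracle calls is of order $m\ln(1/\varepsilon)$. For $m=0$, $o(\ln(1/\varepsilon))$ calls suffice. In particular, semismoothness and nonsingularity of $G$ allow superlinear serious steps, but do not in general allow superlinear convergence in oracle calls.

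The upper bounds are asymptotic, and their lower-order terms are not uniform in $f$ or $n$. They count oracle calls only: the method stores the whole bundle and computes centroids. We have not tested it numerically.
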